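# Linear codes inside locked constraint satisfaction problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random locked occupation problems were proposed as benchmarks of extreme hardness, with parity checks as the exception. We ask whether their solution sets can contain large affine spaces over $\mathbb F_2$. In the regular ensemble of connectivity $L\ge3$, the answer is governed by a number $w$, twice the length of the longest run $r,r+2,r+4,\dots$ of allowed occupations. With high probability, the largest dimension is bounded if $L>w$, and is $O(N/\log N)$ if $L=w$. If $L<w$, the constraint length $K$ is large enough in terms of $L$, and a parity condition holds, the dimension is linear in $N$ and such a space can be found in randomized polynomial time. The same algorithmic conclusion holds for 1-or-3-in-5 SAT at $L=3$. It also holds, at all connectivities $3\le L<K-30\ln K$, for an NP-complete family that is unsatisfiable when $L>K$.

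---

The difficulty of a random constraint satisfaction problem is often attributed to the geometry of its solutions. Isolated solutions are thought to be the hardest to find, and there are rigorous results in this direction for restricted classes of algorithms [1]. Linear equations are the classical exception: their solutions split into distant clusters [2], yet Gaussian elimination finds them.

Zdeborová and Mézard [3,4] introduced the locked occupation problems (LOPs), in whose clustered phase every solution is isolated. In their experiments, whose main example was 1-or-3-in-5 SAT, no algorithm entered that phase. They set parity checks aside as the easy case, proposed the other LOPs as hard benchmarks, and asked about their use as nonlinear codes. These problems have since served to test algorithms [5], and are still cited as evidence that isolation causes hardness [6]. We know of no polynomial algorithm proved to work in the clustered phase of a non-planted LOP other than a parity check.

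Here we ask how nonlinear these codes really are: *can the solution set contain a coset of a linear code of positive rate?* We find a threshold that can be read off the constraint, and prove that it is sharp for long constraints. Below it we construct the coset efficiently, and so solve NP-complete LOPs inside their clustered phase. As in Prange's decoding method [7], we fix some variables and eliminate the others. The work lies in making every constraint linear while keeping the system solvable.

***Definition –*** There are $N$ variables $x_i\in\{0,1\}$ and $M=LN/K$ constraints. Each variable is in $L\ge3$ constraints. Each constraint has $K$ ordered slots, and is satisfied when the sum of its variables lies in a nonempty set $A\subset\{1,\dots,K-1\}$. *Locked* means that $A$ contains no two consecutive integers. For $K>2$ the problem on general instances is NP-complete unless $A$ is a parity check [3,8].

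The links of the factor graph come from a uniform matching of the $LN$ half-links of the variables to the slots, conditioned on having no double link. This event has probability bounded away from zero, so we ignore the conditioning in estimates. The parameters $K,L,A$ are fixed, and "w.h.p." refers to $N\to\infty$.

Let $r,r+2,\dots,r+2(m-1)$ be a longest progression of step two in $A$. The *parity width* of $A$ is
$$w=2m .$$
With $s=r-1$, the constraint is a parity check on the window of occupations $[s,s+w]$. We write $\Delta$ for the largest dimension of an affine subspace of $\mathbb F_2^N$ consisting of solutions, with $\Delta=0$ if there is no solution.

For a set $Y$ of constraints, $\partial Y$ is the set of adjacent variables, and $\mathrm{odd}(Y)$ is the set of variables lying in an odd number of constraints of $Y$. For a set $H$ of variables put $d_H(a)=|\partial a\cap H|$ and
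$$\kappa(H)=\dim\{Y:\mathrm{odd}(Y)\subset H\}.$$
Thus the $M\times N$ incidence matrix has rank $M-\kappa(H)$ over $\mathbb F_2$ once the columns $H$ are deleted. The Shannon entropy $\mathcal H$ and the binary entropy $h$ are measured in bits.

We begin with first moment facts of a standard kind; see [9] for inequalities like (ii).

**Lemma 1.** *For some $\delta_0>0$ and any fixed finite alphabet, the following hold w.h.p., and also hold with the roles of variables and constraints exchanged.*

*(i) Every subgraph with $n\le\delta_0N$ nodes has at most $21n/20$ links.*

*(ii) Every labelling of the variables satisfies $\frac LK\mathcal H(\nu)\ge(L-1)\mathcal H(\mu)-o(1)$. Here $\mu$ is the empirical law of the labels, and $\nu$ that of the $K$-tuples seen by the constraints.*

*(iii) Every set $Y$ of constraints satisfies $h(|\mathrm{odd}(Y)|/N)\ge(1-L/K)\,h(|Y|/M)-o(1)$.*

*Proof.* (i) A given set of $n$ nodes spans more than $21n/20$ links with probability at most $(Cn/N)^{21n/20}$, and there are at most $(CN/n)^n$ such sets. Sum over $n$.

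(ii) The expected number of labellings with given $(\mu,\nu)$ is the ratio of multinomials $\binom N{\mu N}\binom M{\nu M}/\binom{LN}{\mu LN}$, and there are polynomially many pairs $(\mu,\nu)$.

(iii) Label the constraints by membership in $Y$. Any entry of the $L$-tuple seen by a variable is determined by the other entries and the parity of the tuple. Averaging over the omitted entry gives $\mathcal H(\nu)\le(L-1)h(|Y|/M)+h(|\mathrm{odd}(Y)|/N)$. Now apply the exchanged form of (ii). ∎

If two solutions differ on a set $D$, no constraint meets $D$ exactly once. The $L|D|$ links at $D$ then span at most $\frac56L|D|$ nodes. By (i), *any two solutions are at distance at least $\delta N$*, for a constant $\delta>0$ that we may decrease when convenient.

***Phase diagram –*** Our main result locates the transition in $\Delta$.

**Theorem 1.** *Let $A$ be locked and $L\ge3$.*

*(a) Suppose that $L<w$, that $K\ge K_0(L)$, and that $M$ is even if $L$ is even. Then a randomized polynomial algorithm finds w.h.p. an affine space of solutions of dimension at least $N/(2K)$.*

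*(b) If $L=w$, then $\Delta=O(N/\log N)$ w.h.p.*

*(c) If $L>w$, then $\Delta\le C(K,L)$ w.h.p.*

Some parity condition is needed in (a): if all elements of $A$ are odd, $L$ is even and $M$ is odd, there is no solution. The next two results do not require $K$ to be large compared with $L$.

**Theorem 2.** *For 1-or-3-in-5 SAT with $L=3$, a randomized polynomial algorithm finds w.h.p. an affine space of solutions of dimension at least $N/10$.*

**Theorem 3.** *Let $K$ be odd and $A=\{1,3,\dots,K-2\}$. If $3\le L<K-30\ln K$, a randomized polynomial algorithm finds w.h.p. an affine space of solutions of dimension at least $N/K$. If $L>K$, there is w.h.p. no solution.*

These results decide whether $\Delta$ is linear in every regular clustered case tabulated in [3].

| Problem | $w$ | $L_s$ | $L$ | $\Delta$ |
|---|---|---|---|---|
| odd 4-parity check | 4 | 4 | 3 | $\Theta(N)$ |
| 2-in-5 | 2 | 4 | 3 | $O(1)$ |
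| 1-or-4-in-5 | 2 | 4 | 3 | $O(1)$ |
| 1-or-3-in-5 | 4 | 5 | 3 | $\ge N/10$ |
| 1-or-3-in-5 | 4 | 5 | 4 | $O(N/\log N)$ |

*Table I. The cases with $K\le5$ and $3\le L<L_s$, where $L_s$ is the first unsatisfiable or critical connectivity given in [3]. The first row is itself a linear system.*

The upper bounds need two lemmas. The first says that, inside one constraint, each linear equation can pay for at most $w$ variables. Its pairing of columns is the binormal form idea of Enomoto, Frankl, Ito and Nomura [10].

**Lemma 2.** *Fix all but $t$ variables of a constraint. If it is satisfied on a whole affine subspace of $\mathbb F_2^t$ of codimension $q$, then $t\le wq$.*

*Proof.* Since $w\ge2$, we may assume $t\ge2q+1$. Write the subspace as $\sum_ix_ig_i=b$, where the $g_i$ span $\mathbb F_2^q$. The differences $g_i+g_j$ span a space $E$ of dimension $k\in\{q-1,q\}$.

Take a largest family of disjoint pairs of indices whose differences are linearly independent, and let $E'$ be their span. Suppose $E'\ne E$. Then at least three indices are unpaired, and by maximality their vectors lie in one coset of $E'$. Some pair $\{i,j\}$ lies in another coset. Let $E''$ be the span of the differences of the other pairs. As $E'/E''$ has two elements, two unpaired indices $l,l'$ satisfy $g_l+g_{l'}\in E''$. Replace $\{i,j\}$ by $\{i,l\}$ and $\{j,l'\}$. The new span contains both $E'$ and $g_i+g_l\notin E'$, a contradiction. So there are $k$ pairs, whose differences form a basis of $E$.

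Put $n$ ones on the $t-2k$ unpaired indices, and let each pair take the values $01$ or $10$. The weight is always $k+n$, and $\sum x_ig_i$ runs over the coset $(k+n)g_1+E$. If $k=q$, every $n\in[0,t-2k]$ occurs in the subspace, which is impossible as $A$ is locked. Hence $k=q-1$, and every $n\in[0,t-2k]$ of one parity occurs. So $A$ contains a progression of step two with at least $(t-2k)/2$ terms, and $t\le w+2(q-1)\le wq$. ∎

The rank of a typical sparse random matrix is known [11]. We need an estimate that holds for all subsystems at once, because ours are chosen after seeing the graph.

**Lemma 3.** *There is $C=C(K,L)$ such that w.h.p. the following holds. Let $J$ be any set of links, with at most one at each variable. For each $(i,a)\in J$ take any equation $x_i=\sum_{j\in T}x_j$, where $T\subset\partial a$ and $(j,a)\notin J$ for all $j\in T$. These equations have rank at least $|J|-CN/\log N$.*

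*Proof.* Let $Q$ be a fixed $n\times n$ matrix over $\mathbb F_2$, with $n\le N$, and let $\Pi$ be a uniform permutation matrix. The number of $n\times d$ matrices $\Xi$ with $\Pi\Xi=Q\Xi$ is $2^{d\,\mathrm{corank}(\Pi+Q)}$. For fixed $\Xi$, the matrix $\Pi\Xi$ is uniform on the orbit of $\Xi$ under row permutations. Each orbit therefore contributes at most one to the expectation, and
$$\mathbb E\,2^{d\,\mathrm{corank}(\Pi+Q)}\le\binom{n+2^d-1}{n}.$$
Choosing $N/2<2^d\le N$, we find that the corank is at least $k$ with probability at most $4^N(N/2)^{-k}$.

A *pattern* specifies the half-links and the slots used by $J$, and the slots on the right side of each equation. There are $2^{O(N)}$ patterns. Fix one, condition on its half-links being matched to its slots, and reveal all other links. What remains is a uniform bijection. On the columns of the variables of $J$, the system then has the form $\Pi+Q$ with $Q$ fixed. A union bound with $k=CN/\log N$ finishes the proof. ∎

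Take for $J$ a maximum matching between the constraints and the variables outside a set $H$. The defect form of Hall's theorem gives, w.h.p. for all $H$,
$$\kappa(H)\le\max_Y\big(|Y|-|\partial Y\setminus H|\big)+O(N/\log N).\tag{1}$$

We also use two matroid theorems [12]. By Rado's theorem, a family of sets has distinct representatives forming an independent set if the union of any $n$ of the sets has rank at least $n$. Matroid intersection finds the representatives in polynomial time. By Edmonds' theorem, a matroid splits into $w$ independent sets if $|T|\le w\,\mathrm{rank}(T)$ for all $T$.

*Proof of Theorem 1(b).* Let $x^0+\mathcal C$ be an affine space of solutions, and let $\mathcal C_a\subset\mathbb F_2^K$ be the projection of $\mathcal C$ on the slots of $a$. Call a set $T$ of these slots independent if it supports no nonzero word of $\mathcal C_a$. Equivalently, on $\mathcal C_a$ the coordinates in $T$ are linear functions of those outside $T$.

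This is a matroid. The rank of $T$ is the codimension, in $\mathbb F_2^T$, of the subcode of $\mathcal C_a$ supported on $T$. Lemma 2 thus gives
$$|T|\le w\,\mathrm{rank}(T).\tag{2}$$
In the direct sum of these matroids, the links of any $n$ variables have rank at least $Ln/w\ge n$. Rado's theorem selects one link at each variable so that the selected set $J$ is independent. Hence $\mathcal C$ satisfies $N$ equations as in Lemma 3, and $\dim\mathcal C=O(N/\log N)$. ∎

*Proof of Theorem 1(c).* Suppose $\dim\mathcal C=d$, a constant. Label each variable by its column in a generator matrix of $\mathcal C$, an element of $\mathbb F_2^d$.

Choose a constraint $a$ uniformly. Specifying $\mathcal C_a$ costs at most $K^2$ bits. By (2), its slots split into $w$ independent sets, which we choose as a function of $\mathcal C_a$. Given $\mathcal C_a$, the labels on each of these sets are determined by the other labels. Averaging over the omitted set, and using subadditivity and concavity, gives
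$$\mathcal H(\nu)\le K^2+(1-1/w)K\,\mathcal H(\mu).$$
Lemma 1(ii) now yields $(L/w-1)\mathcal H(\mu)\le LK+o(1)$. Hence $\mathcal H(\mu)\le h_0:=w(LK+1)$.

The labels of frequency below $2^{-2h_0/\delta}$ have total frequency at most $\delta/2$, and there are at most $2^{2h_0/\delta}$ other labels. If $d>2^{2h_0/\delta}$, a nonzero linear form vanishes on all these other labels. It gives a nonzero word of $\mathcal C$ of weight at most $\delta N/2$, contradicting the distance bound. ∎

***Algorithms –*** All three algorithms set a collection $S$ of variables to one, leave a collection $F$ free, and set the rest to zero, in such a way that
$$s\le d_S(a),\qquad d_S(a)+d_F(a)\le s+w\qquad\text{for all }a.\tag{3}$$
Every solution of the linear system
$$\sum_{i\in\partial a\cap F}x_i\equiv s+1-d_S(a)\pmod 2\qquad\text{for all }a\tag{4}$$
then solves the LOP. In Theorems 2 and 3 we have $s=0$ and $w=K-1$, and we take $S=\emptyset$. Condition (3) then says that the set $H$ of zeros meets every constraint.

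*Proof of Theorem 3.* Put each variable in $H$ with probability $10\ln K/K$. The condition $2\le d_H(a)\le30\ln K$ fails with probability at most $2K^{-9}$, and shares variables with fewer than $K^2$ other such conditions. The algorithmic local lemma [13] finds an $H$ satisfying all of them.

Every constraint now has at least $L+1$ free variables. So $|\partial Y\setminus H|\ge|Y|$ for all $Y$, and (1) gives $\kappa(H)=o(N)$.

Let $Y$ be a nonempty proper set of constraints with $\mathrm{odd}(Y)\subset H$. Each free variable adjacent to $Y$ meets it at least twice, so Lemma 1(i) gives $|Y|=\Omega(N)$. The complement of $Y$ also has size $\Omega(N)$. For even $L$ the same argument applies to it, and for odd $L$ every free variable meets it. Lemma 1(iii) therefore gives $|\mathrm{odd}(Y)|\ge cN$ for a constant $c>0$.

As long as such a $Y$ exists, remove from $H$ a variable of $\mathrm{odd}(Y)$ that shares no constraint with a variable removed earlier. Each removal lowers $\kappa$ by one, so there are $o(N)$ removals and a choice is always available. At the end $d_H\ge1$ everywhere.

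The only possible remaining dependency in (4) is the sum of all equations, when $L$ is even. In that case $M$ is even, because $KM=LN$ and $K$ is odd. So (4) is solvable, with dimension at least $|F|-M\ge M/L=N/K$.

Finally let $L>K$. The zeros of a solution form a nonempty set meeting each constraint evenly. Its size is $\Omega(N)$ by Lemma 1(i), and at most $(1-1/K)N$. This contradicts the exchanged form of Lemma 1(iii). ∎

For $K=5$ there is much less room. We choose most zeros greedily and the others by matroid intersection.

*Proof of Theorem 2.* Here $M=3N/5$.

*Step 1: expansion.* We show that for some $c>0$, w.h.p. every $Y$ satisfies
$$|\partial Y|\ge(1+c)|Y|+\min(|Y|,M/2).\tag{5}$$
For small enough $\delta$, Lemma 1(i) gives the stronger bound
$$|\partial Y|\ge3.75\,|Y|\qquad\text{if }|Y|\le3\delta M.\tag{6}$$
The expected number of pairs $(Y,T)$ with $|Y|=yM$, $|T|=zN$ and $\partial Y\subset T$ is $2^{Nf+O(\log N)}$, where
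$$f(y,z)=h(z)+3z\,h(1-y/z)-2.4\,h(y).$$
Put $z=0.6\,(y+\min(y,1/2))$, and note that $h(1/6)<0.651$ and $h(1/11)<0.44$.

- For $0<y\le0.5$, use $h(1.2y)\le1.2h(y)$ and $h(y)\ge2y$ to get $f\le2.35y-2.4y<0$.
- For $0.5\le y\le0.6$, use $h(z)\le h(y)$ to get $f\le1.98\,h(1/6)-1.4\,h(0.6)<1.29-1.35$.
- For $0.6\le y\le0.75$, likewise $f\le2.25\,h(1/11)-1.4\,h(0.75)<0.99-1.13$.

By continuity, $f$ remains negative on $\delta\le y\le3/4$ when $z$ is increased by a small constant $c'$. This proves (5) in that range. For $y>3/4$, monotonicity and regularity give $|\partial Y|/N\ge\max(y,3/4+c'/2)\ge0.6y+0.3+0.2c'$, which completes the proof of (5).

*Step 2: greedy zeros.* Give the variables independent uniform times in $[0,1]$. In order of time, select each variable that shares no constraint with a selected one. This process is analysed in [14]; we recall the computation.

The fate of a variable depends only on paths with decreasing times, and the expected number of these of length $\ell$ is at most $12^\ell/\ell!$. The graph is w.h.p. locally tree-like, so we may compute on the tree. Let $p(t)$ be the probability that a variable, with its parent constraint removed, is not selected by time $t$. Then $p'=-p^8$ and $p(0)=1$, so $p(t)=(1+7t)^{-1/7}$. The expected fraction of uncovered constraints tends to $p(1)^5=8^{-5/7}<0.227$. By repetition we obtain a selected set $H^+$ leaving at most $0.23M$ constraints uncovered.

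*Step 3: thinning.* Drop each variable of $H^+$ independently with probability $1/50$. Call the remaining set $H_0$, and let $U$ be the set of constraints it misses. W.h.p. $|U|\le M/4$, so
$$|H_0|+|U|=(M-|U|)/3+|U|\le M/2.\tag{7}$$
We claim that for some $\theta\in(0,\delta)$, w.h.p.
$$|\mathrm{odd}(Y)\setminus H_0|>\theta N\qquad\text{whenever }|Y|\ge\delta M.\tag{8}$$
Every such $Y$ has $|\mathrm{odd}(Y)|\ge2c_1N$ for a constant $c_1>0$. This follows from Lemma 1(iii) if $|Y|\le(1-\delta)M$. Otherwise it holds because most variables have all three constraints in $Y$.

Only sets with $|\mathrm{odd}(Y)\setminus H^+|\le\theta N$ can violate (8). Since $d_{H^+}\le1$, (1) gives $\kappa(H^+)=o(N)$, so there are at most $2^{h(\theta)N+o(N)}$ of them. Take $\theta\le c_1/100$. Each such set with $|Y|\ge\delta M$ has at least $c_1N$ odd variables in $H^+$. More than $c_1N/100$ of these are dropped, except with probability $e^{-c_2N}$, where $c_2$ does not depend on $\theta$. For small $\theta$ a union bound proves (8).

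*Step 4: the remaining zeros.* We show that every $X\subset U$ satisfies
$$\kappa(H_0\cup\partial X)\le|\partial X|-|X|.\tag{9}$$

Suppose first that $5|X|>\theta N$. In (1), applied to $H=H_0\cup\partial X$, we may take $Y\supset X$. The sets $H_0$ and $\partial X$ are disjoint. By (7) and $d_{H_0}\le1$, we have $|\partial Y\cap H_0|+|X|\le\min(|Y|,M/2)$. Hence (5) gives
$$|Y|-|\partial Y\setminus H|\le|\partial X|-|X|-c|X|.$$
The last term absorbs the error in (1).

Suppose next that $5|X|\le\theta N$. By (8), every $Y$ with $\mathrm{odd}(Y)\subset H_0\cup\partial X$ has size below $\delta M$. These sets form a linear space, and a random element contains on average half of their union $W$. So $|W|\le2\delta M$.

A variable of $\partial W$ outside $H_0\cup\partial X$ meets $W\setminus X$ at least twice. As each constraint has at most one variable in $H_0$, we get $|\partial W\setminus\partial X|\le3|W\setminus X|$. Applying (6) to $W\cup X$,
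$$3.75\,(|X|+|W\setminus X|)\le5|X|+3|W\setminus X|.$$
Thus $\kappa(H_0\cup\partial X)\le|W|\le\frac83|X|\le|\partial X|-|X|$, using (6) again. This proves (9).

The case $X=\emptyset$ gives $\kappa(H_0)=0$, so the incidence matrix has full row rank. The dual of its column matroid then has rank function $|H|-\kappa(H)$. After contracting $H_0$, inequality (9) is Rado's condition for the sets $\partial a$, $a\in U$. We therefore find in polynomial time a set $H_1$ of representatives with $\kappa(H_0\cup H_1)=0$.

The set $H=H_0\cup H_1$ meets every constraint, and (4) has full row rank. By (7), its solution space has dimension $N-|H|-M\ge N-3M/2=N/10$. ∎

For general $A$, the window in (3) may be narrow and far from zero. We first create linear freedom in a small region, and then spread it through the graph. We use two algorithms from the literature.

**Rounding** (Bansal [15], Theorem 1.2 and Section 1.3.1). Given $y\in[0,1]^N$ and a matrix $\mathsf B$ whose columns have $\ell_1$ norm at most $L$, one can sample in polynomial time $\xi\in\{0,1\}^N$ with $\mathbb E\xi=y$ and $\|\mathsf B(\xi-y)\|_\infty\le2L$. Every linear function of $\xi$ obeys Bernstein's inequality with the exponent divided by an absolute constant.

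**Disjoint representatives** (a special case of Annamalai [16], Theorem 1.3, which makes a theorem of Haxell algorithmic). Given families of $(L-1)$-element sets, suppose that for every $n\ge1$ more than $2Ln$ points are needed to hit all the sets of any $n$ families. Then pairwise disjoint sets, one from each family, can be found in polynomial time.

*Proof of Theorem 1(a).* Exchanging zeros and ones if necessary, assume $s\le K/2$. View the constraints as vertices, and each variable as an edge with $L$ vertices. Identify an edge with its indicator vector in $\mathbb F_2^M$, and write $e_a$ for the unit vectors.

Put $j=4L+1$, $\gamma=1/(20Lj)$, $\rho=(\gamma/2L)^2$ and $\sigma=1/(16L)$. Take $\varepsilon$ small in terms of $L$, and then $K$ large. W.h.p. the following hold.

- (P1) Two vertices share at most two edges.
- (P2) If $|X|\le\rho M$, at most $\gamma K|X|$ edges contain two or more vertices of $X$.
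- (P3) For disjoint $X,Y$ of size at least $\varepsilon M$, at least $\varepsilon^LN$ edges have one vertex in $X$ and the rest in $Y$.

Property (P1) follows from Lemma 1(i). For (P2), put $n=|X|$ and $q=\lceil\gamma Kn\rceil$. A given $X$ fails with probability at most
$$\binom Nq\Big(\frac{L^2n^2}{2M^2}\Big)^q\le\Big(\frac{eLn}{2\gamma M}\Big)^q\le\Big(\frac nM\Big)^{2n},$$
which sums to $o(1)$ over all $X$. In (P3) the mean is at least $(L-o(1))\varepsilon^LN$, and switching two links changes the count by at most two. Azuma's inequality gives a failure probability $e^{-c(\varepsilon,L)N}$. Since $N=KM/L$, this beats the $3^M$ choices of $(X,Y)$.

*Step 1: the ones.* Round $y_i=\max(s-2L,0)/K\le1/2$, with $\mathsf B$ the incidence matrix. This gives $S$ with $s-4L\le d_S\le s$. By concentration and the same union bound, w.h.p. each pair in (P3) keeps at least $\varepsilon^LN/4>7M$ of its edges outside $S$.

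Call an edge *unused* if it is in neither $S$ nor $F$. The rest of the construction adds at most $5M$ edges to $S$ and at most $2M$ to $F$. So at all times:

(∗) Any disjoint $X,Y$ of size at least $\varepsilon M$ carry an unused edge with one vertex in $X$ and the rest in $Y$. In particular, any set of at least $3\varepsilon M$ vertices contains an unused edge.

While some unused edge has $d_S<s$ at all its vertices, add it to $S$. This happens at most $4M$ times. The final set $D=\{a:d_S(a)<s\}$ has size below $3\varepsilon M$.

*Step 2: a small region.* We find a family $P$ of disjoint unused edges avoiding $D$, whose union $W$ has two properties. First, $\sigma M\le|W|\le2\sigma M$. Second, each vertex outside $W$ lies on at most $K/4$ edges meeting $W$.

A maximal family of disjoint unused edges avoiding $D$ covers at least $(1-6\varepsilon)M$ vertices. Keep each of its edges with probability $1/(8L)$. Call a vertex bad if more than $K/4$ of its neighbours, counted with multiplicity, lie in kept edges. By (P1) this count is a sum of independent terms bounded by $2L$, with mean at most $K/8$. Hoeffding's inequality bounds the probability of being bad by $e^{-K/(64L^2)}$.

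Discard every kept edge containing a neighbour of a bad vertex. The expected loss is at most $KLMe^{-K/(64L^2)}$ edges. Repeating if necessary, and trimming, gives $P$.

*Step 3: linear freedom.* Start with $F=P$. While some unused edge inside $W$ lies outside the span of $F$ and has $d_F\le L$ at all its vertices, add it to $F$. The set $F$ stays linearly independent, so $\sum_ad_F(a)\le L|W|$. Hence the final set $U=\{a\in W:d_F(a)\le L\}$ has size at least $|W|/(L+1)$. Every unused edge inside $U$ is in the span of $F$.

Let $\lambda$ be a linear form vanishing on $F$. It splits $U$ into two parts according to the value $\lambda(e_a)$. One part has size below $\varepsilon M$, since otherwise (∗) gives an unused edge inside $U$ on which $\lambda$ is one. So $\lambda$ separates at most $2\varepsilon M|U|$ ordered pairs in $U$.

A uniformly random such $\lambda$ separates $a$ and $b$ with probability $1/2$ whenever $e_a+e_b\notin\mathrm{span}\,F$. Therefore some $u\in U$ satisfies $e_u+e_b\in\mathrm{span}\,F$ for all but $4\varepsilon M$ vertices $b\in U$. Call any vertex $b$ with this property *tied*. The set $U_0$ of tied vertices of $U$ has size at least $\sigma M/(2L+2)$.

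If $L$ is odd, an unused edge inside $U_0$ shows that $e_u\in\mathrm{span}\,F$. So for either parity of $L$ we have the following rule: *if $L-1$ vertices of an edge of $F$ are tied, so is the last.*

*Step 4: spreading.* Place one token on each vertex of $U_0$, and let $Z=\emptyset$. Look for an unused edge made of a vertex $b\notin W\cup D\cup Z$ and $L-1$ vertices holding tokens. Add the edge to $F$, add $b$ to $Z$, and move one token from each of the other $L-1$ vertices to $b$. Repeat as long as possible.

Tokens are conserved, and no vertex holds more than $L-1$. So at least $|U_0|/L\ge\varepsilon M$ vertices always hold tokens. By (∗), at the end the set $R$ of vertices outside $W\cup Z$ has size at most $4\varepsilon M$. All vertices of $Z$ are tied. Moreover $d_F\le L+1$ on $W$, $d_F\le L$ on $Z$, and $d_F=0$ on $R$.

*Step 5: the last vertices.* By (P2), every nonempty $X\subset R$ has a vertex lying on at most $L\gamma K$ edges that contain another vertex of $X$. So $R$ can be ordered so that each $b\in R$ lies on at most $L\gamma K$ edges containing an earlier vertex.

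Let $E_b$ be the set of unused edges at $b$ that avoid $W$ and the earlier vertices of $R$. These sets are pairwise disjoint, and
$$|E_b|\ge K-s-K/4-L\gamma K\ge K/8.$$
The *tail* of an edge of $E_b$ is that edge with $b$ removed. We choose $j$ edges from each $E_b$, with all tails disjoint, by applying [16] to $j$ copies of each family of tails.

To check its hypothesis, suppose that a set $T$ with $|T|\le2Lj|X|$ hits all tails belonging to some nonempty $X\subset R$. Then at least $K|X|/8$ edges contain two vertices of $X\cup T$. But $|X\cup T|\le(2Lj+1)|X|\le\rho M$, so (P2) allows at most $\gamma K(2Lj+1)|X|<K|X|/8$ such edges.

For each $b\in R$, put $s-d_S(b)\le4L$ of its chosen edges into $S$, where $d_S(b)$ is the value before this step. Put one further chosen edge into $F$. This adds at most $M$ edges to $S$.

Each vertex lies in at most one chosen tail, and no tail meets $W$. Hence
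$$s\le d_S,\qquad d_S+d_F\le s+L+1\le s+w$$
everywhere, which is (3). Going through $R$ in reverse order, the rule of Step 3 shows that every vertex outside $W$ is now tied.

*Step 6: solving.* On $W$ the right side of (4) equals one. Subtracting the edges of $P$ from it leaves a vector supported on tied vertices. For odd $L$, this vector is in the span of $F$. For even $L$, its weight is congruent to $M(s+1)-L|S|-|W|$ modulo two. This is even, so again the vector is in the span. Thus (4) is solvable.

Finally, add to $F$ a maximal family of disjoint unused edges among the vertices of $Z$ that lie in no chosen tail. By (∗), it covers at least $M/2$ vertices. Condition (3) is preserved. Each new edge consists of tied vertices, so it already lies in the span of $F$. The solution space of (4) therefore has dimension at least $M/(2L)=N/(2K)$, and Gaussian elimination computes it. ∎

***Conclusions –*** An NP-complete locked problem can be easy on random instances even though all its solutions are separated by an extensive distance. This happens for 1-or-3-in-5 SAT at $L=3$, and for the family of Theorem 3 at all but $O(\log K)$ of its satisfiable connectivities. For long constraints, and subject to the parity condition, the solution set contains a coset of a linear code of positive rate exactly when $L<w$. Benchmarks meant to exclude such codes should therefore be taken with $L\ge w$, for example 2-in-5 or 1-or-4-in-5 at $L=3$.

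Our upper bounds exclude large affine spaces; they do not prove computational hardness. We have not treated the truncated Poisson ensemble, nor all small $K$ when $L<w$. The true order of $\Delta$ at $L=w$ also remains open.
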